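# A Short Proof of Moderate Deviations in Channel Coding

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the moderate deviations theorem of Altuğ and Wagner. It covers every discrete memoryless channel with positive dispersion and every gap to capacity that vanishes more slowly than $1/\sqrt{n}$. The converse treats the variance of the information density as an input cost. Fano's inequality then supplies a codeword whose variance per letter is nearly the dispersion or larger, and it suffices to test this codeword against the capacity-achieving output distribution. The proof uses no constant composition codes, error exponent functions or normal approximation.

## I. INTRODUCTION

A block code is judged by its *rate*, its *block length* and its *probability of error*, and any two of these constrain the third. This paper concerns the smallest error probability attainable on a discrete memoryless channel when the rate tends to capacity as the block length grows. The answer is known, and our aim is to reach it by a simpler argument. We first recall the relevant results.

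Shannon [1] identified the capacity $\mathrm{C}$ as the limit of reliable communication. Strassen [2] showed that, for a fixed error probability below $1/2$, the best rate falls short of $\mathrm{C}$ by an amount asymptotically proportional to $\sqrt{\sigma^2(W)/n}$, provided that the *dispersion* $\sigma^2(W)$ of the channel is positive; see also [3], [4]. If one instead fixes a rate below $\mathrm{C}$, the error probability decays exponentially, and its decay is the subject of *error exponents* [5], [6].

For sums of independent random variables, the counterparts of these two regimes are the central limit theorem and large deviations. The range between them is that of *moderate deviations* [7, Sec. 3.7]. Altuğ and Wagner [8], [9] brought this intermediate range to channel coding. They showed that if $\sigma^2(W)>0$, $\epsilon_n\to0$ and $\epsilon_n\sqrt n\to\infty$, then the smallest error probability at rate $\mathrm{C}-\epsilon_n$ is

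$$\exp\left\{-(1+o(1))\frac{n\epsilon_n^2}{2\sigma^2(W)}\right\}.$$

The conference paper [8] assumed that all transition probabilities are positive. Polyanskiy and Verdú [10] removed this assumption, as did [9].

The difficulty lies in the converse. Altuğ and Wagner [9] pass to a constant composition subcode, prove a strong converse for auxiliary channels, change measure, and expand the sphere-packing exponent around capacity. Polyanskiy and Verdú [10], whose proof is the closest to ours, also pass to a constant composition subcode. They test against the output distribution induced by its composition, control that composition as $n$ grows, and invoke a tail bound of Rozovsky [11].

Later work has extended and refined the theorem. For classical-quantum channels, Chubb, Tan and Tomamichel [12] test against a mixture of the capacity-achieving output state and a net of other states. Cheng and Hsieh [13] test against the capacity-achieving output state alone, minimizing over all input words (see Remark 3.1), and use strong large deviations together with expansions of exponent functions. Yavas, Kostina and Effros [14] bound higher-order terms under further assumptions on the channel.

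Our simplification comes from one observation. Once the output distribution is fixed to be the capacity-achieving one, the variance of the information density is an additive *cost* of the input letters, and $\sigma^2(W)$ is the least average cost at which capacity is attained. By the weak converse, a reliable code with rate near $\mathrm{C}$ must therefore contain a codeword whose cost is nearly $\sigma^2(W)$ or larger. One such codeword is enough to bound the error probability. To our knowledge, this use of the weak converse is new. The other steps are classical, and we credit them where they occur.

Section II gives the definitions and states the two halves of the theorem. The direct part is proved in Section III-A and the converse in Section III-B.

**Notation:** The alphabets $\mathcal X$ and $\mathcal Y$ are finite. We write $\mathcal P(\mathcal X)$ for the distributions on $\mathcal X$ and $\mathcal P(\mathcal Y|\mathcal X)$ for the channels from $\mathcal X$ to $\mathcal Y$. The output distribution of $W$ under input $P$ is $PW$, and $W^n$, $Q^n$ are $n$-fold products. Vectors are set in boldface and logarithms are natural. Mutual information and relative entropy are denoted by $\mathrm I$ and $\mathrm D$. Constants implicit in $O(\cdot)$ depend only on $W$ and, in Section III-B, on two fixed parameters $u$ and $\eta$.

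## II. DEFINITIONS, STATEMENT OF THE MAIN RESULT AND THE AUXILIARY RESULTS

### A. Definitions

A *code* $(f,\varphi)$ with block length $n$ and $M$ messages consists of maps $f:\{1,\dots,M\}\to\mathcal X^n$ and $\varphi:\mathcal Y^n\to\{1,\dots,M\}$. Its *rate* is $\frac1n\log M$. Message $m$ has error probability $e_m:=1-W^n(\varphi^{-1}(m)|f(m))$. The maximum and the average of $e_m$ over the messages are $e(W,f,\varphi)$ and $\bar e(W,f,\varphi)$, respectively.

Let $\mathrm C:=\max_P \mathrm I(P;W)$, and call $P$ *capacity achieving* if it attains this maximum. As in [9], put

$$\sigma^2(P,W):=\mathrm{Var}_{P\times W}\left[\log\frac{W(Y|X)}{PW(Y)}\right], \tag{1}$$

$$\sigma^2(W):=\min_{P:\ \mathrm I(P;W)=\mathrm C}\sigma^2(P,W). \tag{2}$$

By (8) below, this is the minimum of a linear function over a compact set, so it is attained.

### B. Statement of the Main Result

The following are Theorems 2.1 and 2.2 of [9]. In both, $W\in\mathcal P(\mathcal Y|\mathcal X)$ is any channel with $\sigma^2(W)>0$, and $\{\epsilon_n\}_{n\ge1}$ is any real sequence with

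$$\epsilon_n\to0\quad\text{and}\quad\epsilon_n\sqrt n\to\infty. \tag{3}$$

*Theorem 2.1:* If $\sigma^2(W)>0$ and (3) holds, then there are codes $(f_n,\varphi_n)$, $n\ge1$, of block length $n$ and rate at least $\mathrm C-\epsilon_n$ such that

$$\limsup_{n\to\infty}\frac1{n\epsilon_n^2}\log e(W,f_n,\varphi_n)\le-\frac1{2\sigma^2(W)}. \tag{4}$$

*Theorem 2.2:* If $\sigma^2(W)>0$ and (3) holds, then all codes $(f_n,\varphi_n)$, $n\ge1$, of block length $n$ and rate at least $\mathrm C-\epsilon_n$ satisfy

$$\liminf_{n\to\infty}\frac1{n\epsilon_n^2}\log \bar e(W,f_n,\varphi_n)\ge-\frac1{2\sigma^2(W)}. \tag{5}$$

*Remark 2.1:* The matrix $W$ may have zero entries, the capacity-achieving input distribution need not be unique, and $\epsilon_n\sqrt n$ may diverge arbitrarily slowly. ◇

### C. Auxiliary Results

We need the textbook optimality conditions for capacity [6, Sec. 4.5].

*Lemma 2.1:* For every $W\in\mathcal P(\mathcal Y|\mathcal X)$ there is a $Q\in\mathcal P(\mathcal Y)$ with the following properties.

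1) $d(x):=\mathrm D(W(\cdot|x)\|Q)\le \mathrm C$ for all $x\in\mathcal X$.
2) If $P$ is capacity achieving, then $PW=Q$, and $d(x)=\mathrm C$ whenever $P(x)>0$.

*Proof:* The standard argument is recalled in Appendix A. ∎

This $Q$ stays fixed throughout. Define

$$z(x,y):=d(x)-\log\frac{W(y|x)}{Q(y)},\qquad v(x):=\sum_y W(y|x)\,z(x,y)^2, \tag{6}$$

with $z(x,y):=0$ when $W(y|x)=0$. Since $d(x)<\infty$, all values of $z$ are finite. Under $W(\cdot|x)$, the variable $z(x,Y)$ has mean zero and variance $v(x)$. We call $v(x)$ the *cost* of $x$. For words of length $n$, put

$$S(\mathbf x,\mathbf y):=\sum_{i=1}^n z(x_i,y_i),\qquad \bar v(\mathbf x):=\frac1n\sum_{i=1}^n v(x_i).$$

We record three consequences. First, item 1) gives

$$W^n(\mathbf y|\mathbf x)\le e^{n\mathrm C-S(\mathbf x,\mathbf y)}\,Q^n(\mathbf y), \tag{7}$$

with equality if the left side is positive and $d(x_i)=\mathrm C$ for all $i$.

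Second, if $P$ is capacity achieving, then by item 2) the logarithm in (1) equals $\mathrm C-z(X,Y)$ almost surely. Hence

$$\sigma^2(P,W)=\sum_xP(x)v(x)\qquad\text{for every capacity-achieving }P. \tag{8}$$

In particular, $\sigma^2(W)>0$ forces $\mathrm C>0$, since otherwise every row of $W$ equals $Q$ and $z\equiv0$.

Third, the finitely many functions $g_x(t):=\sum_yW(y|x)e^{tz(x,y)}$ satisfy

$$g_x(t)=1+\tfrac12t^2v(x)+O(t^3),\qquad g_x'(t)=t\,v(x)+O(t^2) \tag{9}$$

for $0\le t\le1$, as one sees by expanding the exponential.

## III. PROOF OF THE RESULTS

We abbreviate $\sigma^2(W)$ to $\sigma^2$. By (3), $\epsilon_n$ is eventually positive and $n\epsilon_n^2\to\infty$.

### A. Proof of Theorem 2.1

This half is standard: it is the random coding union bound [4] followed by a Chernoff bound (cf. [6, Ch. 5], [13]).

Take $n$ so large that $0<\epsilon_n\le\min\{\mathrm C,\sigma^2\}$. For the finitely many other $n$, any code of the required rate will do. Put $t:=\epsilon_n/\sigma^2\le1$ and $M:=\lceil e^{n(\mathrm C-\epsilon_n)}\rceil\le2e^{n(\mathrm C-\epsilon_n)}$. Let $\tilde P$ attain the minimum in (2). Draw $2M$ codewords independently from $\tilde P^n$ and decode by maximum likelihood.

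Condition on the transmitted word $\mathbf X$ and the received word $\mathbf Y$, and write $S=S(\mathbf X,\mathbf Y)$. The likelihood of any other codeword has mean $Q^n(\mathbf Y)$, because $\tilde PW=Q$. By Markov's inequality and the equality case of (7), that likelihood reaches $W^n(\mathbf Y|\mathbf X)$ with probability at most

$$\frac{Q^n(\mathbf Y)}{W^n(\mathbf Y|\mathbf X)}=e^{S-n\mathrm C}.$$

Now use the union bound and the inequality $\min\{1,4a\}\le4a^t$ for $a\ge0$. The expected average error probability is at most

$$\begin{aligned}\mathbb E\min\left\{1,4e^{S-n\epsilon_n}\right\}&\le4e^{-tn\epsilon_n}\Big(\sum_x\tilde P(x)g_x(t)\Big)^n\\&\le4\exp\left\{-\frac{n\epsilon_n^2}{2\sigma^2}+O(n\epsilon_n^3)\right\},\end{aligned} \tag{10}$$

where the last step uses (8) and (9). Fix a code that meets this bound and keep its $M$ messages of smallest error probability. The resulting maximal error probability is at most twice the right side of (10), which proves (4). ∎

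### B. Proof of Theorem 2.2

Fix $u\in(0,\sigma^2)$ and $\eta>0$. The proof has three steps. We first find a reliable codeword with a small decoding region and cost above $u$. We then bound from below the probability that $S$ is large for such a word. Finally, we observe that little of this probability fits inside the decoding region.

*Lemma 3.1:* (Codeword Selection). There is a $\gamma>0$ such that, for all sufficiently large $n$, every code with block length $n$, $M\ge e^{n(\mathrm C-\epsilon_n)}$ messages and average error probability $\bar e\le\gamma$ has a message $m$ with

$$e_m\le4\bar e,\qquad Q^n(\varphi^{-1}(m))\le\frac4M,\qquad\bar v(f(m))>u. \tag{11}$$

*Proof:* By (2) and (8), the compact set $\{P:\sum_xP(x)v(x)\le u\}$ contains no capacity-achieving distribution. Hence there is a $\mathrm C'\in[0,\mathrm C)$ with $\mathrm I(P;W)\le \mathrm C'$ on this set. Choose $\gamma>0$ such that $(1-4\gamma)\mathrm C>\mathrm C'$.

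Let $\mathcal G$ be the set of messages that satisfy the first two conditions in (11). Since $\sum_me_m=M\bar e$ and $\sum_mQ^n(\varphi^{-1}(m))=1$, each of these conditions fails for at most $M/4$ messages. Thus $|\mathcal G|\ge M/2$.

Transmit a message drawn uniformly from $\mathcal G$, and let $\bar P$ be the average of the distributions of the inputs $X_1,\dots,X_n$. The error probability is at most $4\gamma$. Fano's inequality, memorylessness and the concavity of $\mathrm I(\cdot\,;W)$ give the usual weak converse

$$(1-4\gamma)\log|\mathcal G|-\log2\le \mathrm I(\mathbf X;\mathbf Y)\le\sum_{i=1}^n\mathrm I(X_i;Y_i)\le n\,\mathrm I(\bar P;W). \tag{12}$$

The left side is at least $(1-4\gamma)n(\mathrm C-\epsilon_n)-2\log2$, which exceeds $n\mathrm C'$ for large $n$. Therefore $\sum_x\bar P(x)v(x)>u$. This sum is the average of $\bar v(f(m))$ over $m\in\mathcal G$, so some $m\in\mathcal G$ satisfies the third condition as well. ∎

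The next lemma is a special case of Kolmogorov's lower exponential bound [15]. We prove it by Cramér's tilting [16] and Chebyshev's inequality, as in [5].

*Lemma 3.2:* (Tail Bound). For all sufficiently large $n$ and every $\mathbf x\in\mathcal X^n$ with $\bar v(\mathbf x)\ge u$, the set $\mathcal B:=\{\mathbf y:S(\mathbf x,\mathbf y)\ge(1+\eta)n\epsilon_n\}$ satisfies

$$W^n(\mathcal B|\mathbf x)\ge\beta_n:=\exp\left\{-(1+4\eta)^2\frac{n\epsilon_n^2}{2u}\right\}. \tag{13}$$

*Proof:* Write $\bar v=\bar v(\mathbf x)$ and put $t:=(1+2\eta)\epsilon_n/\bar v$. Since $\bar v\ge u$, we have $t=O(\epsilon_n)$ uniformly in $\mathbf x$. Consider the product distribution

$$T(\mathbf y):=\prod_{i=1}^n\frac{W(y_i|x_i)e^{tz(x_i,y_i)}}{g_{x_i}(t)}.$$

Under $T$, the terms $z(x_i,Y_i)$ are independent and bounded, with means $g_{x_i}'(t)/g_{x_i}(t)$. By (9), their sum $S$ has mean $(1+2\eta)n\epsilon_n+O(n\epsilon_n^2)$. Its variance is $O(n)=o(n^2\epsilon_n^2)$. For large $n$, Chebyshev's inequality therefore gives $T$-probability at least $1/2$ to the event

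$$(1+\eta)n\epsilon_n\le S\le(1+3\eta)n\epsilon_n.$$

Sum the identity $W^n(\mathbf y|\mathbf x)=T(\mathbf y)e^{-tS}\prod_ig_{x_i}(t)$ over this event and use (9) again:

$$\begin{aligned}W^n(\mathcal B|\mathbf x)&\ge\frac12\exp\left\{-t(1+3\eta)n\epsilon_n+\frac{nt^2\bar v}2+O(n\epsilon_n^3)\right\}\\&=\frac12\exp\left\{-(1+2\eta)(1+4\eta)\frac{n\epsilon_n^2}{2\bar v}+O(n\epsilon_n^3)\right\}.\end{aligned}$$

This is at least $\beta_n$ for large $n$, because $\bar v\ge u$ and both $\log2$ and $n\epsilon_n^3$ are $o(n\epsilon_n^2)$. ∎

We can now finish the proof. Let $n$ be large, let $M$ be the number of messages of $(f_n,\varphi_n)$, and write $\bar e_n:=\bar e(W,f_n,\varphi_n)$. Suppose that $\bar e_n\le\gamma$. Take $m$ from Lemma 3.1 and apply Lemma 3.2 to $\mathbf x=f_n(m)$. The part of $\mathcal B$ outside the decoding region of $m$ has probability at most $e_m$, and the part inside is bounded by (7). Hence

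$$\beta_n\le e_m+e^{n\mathrm C-(1+\eta)n\epsilon_n}\,Q^n(\varphi_n^{-1}(m))\le4\bar e_n+4e^{-\eta n\epsilon_n}. \tag{14}$$

Since $n\epsilon_n^2=o(n\epsilon_n)$, the last term is eventually at most $\beta_n/2$, so $\bar e_n\ge\beta_n/8$. If instead $\bar e_n>\gamma$, the same bound holds for large $n$ because $\beta_n\to0$. Thus

$$\liminf_{n\to\infty}\frac1{n\epsilon_n^2}\log\bar e_n\ge-\frac{(1+4\eta)^2}{2u}.$$

Letting $\eta\downarrow0$ and $u\uparrow\sigma^2$ gives (5). ∎

*Remark 3.1:* The cost condition in (11) cannot be dropped. Consider a Z-channel, with binary alphabets, $W(0|0)=1$ and $0<W(0|1)<1$. It has $\sigma^2>0$, and Lemma 2.1 gives $Q(0)=e^{-\mathrm C}$. The all-zero word with decoding region $\{\mathbf 0\}$ is never decoded incorrectly, although this region has $Q^n$-probability only $e^{-n\mathrm C}$. So for this channel, a test against $Q^n$ that is minimized over all input words yields no positive bound on the error probability. ◇

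*Remark 3.2:* The splitting in (14) goes back to Wolfowitz [17] and is an elementary form of the meta-converse of [4]. That the average input distribution of a good code nearly achieves capacity is also known; see Shamai and Verdú [18]. Lemma 3.1 applies this fact to the cost $v$, which lets a single output distribution serve for every code.

This removes several steps that appear in earlier proofs. There are no types to count, no mixture or net of output distributions to construct, and no separate strong converse for words of suboptimal composition. No variance or third moment has to be controlled as a function of a varying output distribution, since every summand is a value of the one finite array $z$. The shortcut relies on the error probability being small, so it does not carry over to Strassen's regime. ◇

## APPENDIX A
## PROOF OF LEMMA 2.1

For all $P\in\mathcal P(\mathcal X)$ and $Q'\in\mathcal P(\mathcal Y)$,

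$$\sum_aP(a)\,\mathrm D(W(\cdot|a)\|Q')=\mathrm I(P;W)+\mathrm D(PW\|Q'). \tag{15}$$

Let $P^*$ be capacity achieving and put $Q:=P^*W$. Fix $x\in\mathcal X$ and $\lambda\in(0,1)$. Let $P_\lambda:=(1-\lambda)P^*+\lambda\delta_x$, where $\delta_x$ is the point mass at $x$, and let $Q_\lambda:=P_\lambda W$. Applying (15) to $(P_\lambda,Q_\lambda)$ and then to $(P^*,Q_\lambda)$ gives

$$\mathrm C\ge \mathrm I(P_\lambda;W)\ge(1-\lambda)\mathrm C+\lambda\,\mathrm D(W(\cdot|x)\|Q_\lambda).$$

Thus $\mathrm D(W(\cdot|x)\|Q_\lambda)\le \mathrm C$, and item 1) follows as $\lambda\downarrow0$.

If $P$ is capacity achieving, then item 1) and (15) give

$$\mathrm C\ge\sum_xP(x)d(x)=\mathrm C+\mathrm D(PW\|Q).$$

This forces $PW=Q$, and $d(x)=\mathrm C$ whenever $P(x)>0$, which is item 2). ∎
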